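\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of One-Step Convergence\\ for Joint Semi-Symmetric Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint, integrative semi-symmetric tensor PCA (JisstPCA) extracts low-rank structure from several types of networks observed on the same subjects. Liu, Zheng, Zhang and Allen showed that its power iteration reaches the statistical error after one step. We give a short, self-contained proof. The deterministic theorem follows, with better constants, from a dimension count and the triangle inequality. Spectral initialization is handled by comparing one quadratic form at two points. Neither the Davis--Kahan theorem nor a matrix concentration theorem is invoked. Under sub-Gaussian noise, the argument removes a logarithm from the signal-to-noise condition and gives the exponentially small failure probability that was stated, but not derived, in the original paper. That paper defines its integrated signal in two different ways. With the definition used in its proofs, our constants are universal. With the other, one constant must depend on the weight given to each modality, as an example shows.
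\end{abstract}

\section{Introduction}

Neuroimaging studies often record two networks for each participant, one for structural and one for functional connectivity. Stacking the networks of each type gives two tensors with symmetric slices and a common subject mode. \citet{LZZA}, henceforth LZZA, introduced JisstPCA to factorize such a pair jointly. Their main theoretical finding is that one update of each factor already attains the statistical error. The algorithm takes two lines to describe, while its analysis combines eigengap estimates, the Davis--Kahan theorem and several concentration results. How much of this is needed? We show that elementary linear algebra and two bounds on the noise are enough.

\subsection{The Single-Factor JisstPCA Model}

The theory of LZZA concerns the model
\begin{equation}\label{eq:model}
\cX_j=S_j\circ u^*+\cE_j\in\bbR^{p_j\times p_j\times N},\qquad S_j=d_jV_j^*V_j^{*\prime},\qquad j=1,2.
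\end{equation}
Here $u^*\in\bbR^N$ is a unit vector, $V_j^*\in\bbR^{p_j\times r_j}$ has orthonormal columns, and $d_j>0$. The $i$th slice of $S_j\circ u^*$ is $u_i^*S_j$, and every slice of the noise $\cE_j$ is symmetric. The task is to recover the population factor $u^*$ and the network factors $V_j^*$.

\paragraph{Main contributions:} We reprove the deterministic convergence theorem of LZZA under a weaker hypothesis and with smaller constants (Theorem~\ref{thm:det}). We then prove its sub-Gaussian version with spectral initialization (Theorem~\ref{thm:sg}) and its extension to unequal eigenvalues (Theorem~\ref{thm:gen}). The three theorems are numbered as in LZZA. Remark~\ref{rmk:weights} explains a correction that the hypotheses of the last two require.

Two observations shorten the proofs. First, we bound the error of an update by the distance from the \emph{truth} to the \emph{estimated} subspace. The denominator is then a pure signal term, so there is no perturbed gap or norm to bound from below. Second, the initializer only needs a constant correlation with $u^*$. At that accuracy, its signal--noise cross term is controlled by the tensor operator norm, which is needed anyway. Table~\ref{tab} lists the savings.

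Section~\ref{sec:alg} recalls the algorithms and Section~\ref{sec:theory} states the results. Appendix~\ref{app:proofs} contains complete proofs, none of which relies on a cited result.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.28\textwidth}}
\toprule
Step & LZZA & This paper\\
\midrule
Network update & Weyl's inequality, a gap check, Davis--Kahan & Dimension count and triangle inequality\\[2pt]
Population update & Exact formula for the angle, then a lower bound on its noisy denominator & One point on a line, \eqref{eq:line}\\[2pt]
Initialization & Centered Gram matrix, a gap check, Davis--Kahan & $F(u^{(0)})\ge F(u^*)$\\[2pt]
Noise & A tensor norm theorem on triangular parts, two Bernstein bounds, and an off-diagonal Gram matrix lemma & Two scalar tail bounds on a net, both proved here\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorems~\ref{thm:det} and~\ref{thm:sg}.}\label{tab}
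\end{table}

\subsection{Related Works}

The closest work is LZZA, whose proof is the only one of these theorems that we know. We keep its outline: split the pooled update into signal and noise, show that half of the signal survives, and iterate. Its noise estimates rest on \citet{TS} and on Lemma~7 of \citet{ZC}. Earlier, \citet{WM} analyzed a single semi-symmetric tensor using the Davis--Kahan theorem. \citet{ZX} and \citet{LRYZ} studied higher-order orthogonal iteration. The deterministic theorem in the latter paper assumes a constant initial correlation, whereas Theorem~\ref{thm:det} allows a correlation of the order of the noise-to-signal ratio.

Our tools are known; the contribution is to show that they suffice. Lemma~\ref{lem:proj} appears in \citet{ZX} and is the operator norm case of Theorem~2 of \citet{LHZ}, who also derive $\sin\Theta$ bounds from it. The orthogonal splitting in our proof of Theorem~\ref{thm:gen} is adapted from that paper. Comparing the PCA objective at the estimate and at the truth is the variational approach of \citet{VL}. Lemma~\ref{lem:noise} is the standard net argument \citep{Ver,TS}. For matrices with i.i.d.\ noise, \citet{CZ} obtained the analogous spectral threshold without a logarithm.

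\section{JisstPCA Algorithms}\label{sec:alg}

\subsection{Notation and Preliminary Facts}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\sigma_r(\cdot)$ for the $r$th singular value. Given $\lambda\in[0,1]$, put $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. Our indices $1,2$ are the indices $x,y$ of LZZA, and our $\cX_2,V_2,p_2$ are their $\mathcal Y,W,q$.

For a tensor $\cT$ with slices $T_1,\dots,T_N$, define the mutually adjoint maps
\[
\cT(u)=\sum_iu_iT_i,\qquad \cT[A]=\big(\langle T_i,A\rangle\big)_{i=1}^N .
\]
Let $\eps_j=\max_{\|u\|=1}\|\cE_j(u)\|$, the tensor operator norm of $\cE_j$, and let
\[
\rho=\max_j\frac{\sqrt{r_j}\,\eps_j}{\|S_j\|_F}.
\]
In model \eqref{eq:model}, this is $\max_j\eps_j/d_j$. Expanding $A$ in its singular value decomposition gives
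\begin{equation}\label{eq:dual}
\|\cE_j[A]\|\le \sqrt r\,\eps_j\|A\|_F\qquad\text{if }\operatorname{rank}A\le r.
\end{equation}

For $p\times r$ matrices with orthonormal columns, $\|\sin\Theta(V^*,V)\|=\|(I-VV')V^*\|$. In particular, $\sin\theta(u^*,g)$ is the distance from $u^*$ to the line spanned by $g$. Hence, if $g=\alpha u^*+h$ with $\|h\|<\alpha$, then $g\ne0$ and
\begin{equation}\label{eq:line}
\sin\theta(u^*,g)\le\|u^*-g/\alpha\|=\|h\|/\alpha .
\end{equation}

\subsection{The Iteration and Its Extension}

Given a unit vector $u^{(k)}$, JisstPCA takes $V_j^{(k+1)}$ to be the leading $r_j$ left singular vectors of $M_j=\cX_j(u^{(k)})$. With $P_j=V_j^{(k+1)}V_j^{(k+1)\prime}$, it then sets
\begin{equation}\label{eq:update}
u^{(k+1)}=g/\|g\|,\qquad g=\sum_j\lambda_j\cX_j[P_j].
\end{equation}
The \emph{spectral initialization} is the leading left singular vector of the two mode-3 unfoldings, scaled by $\lambda_j$ and placed side by side. Equivalently,
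\begin{equation}\label{eq:init}
u^{(0)}\in\operatorname*{arg\,max}_{\|u\|=1}F(u),\qquad F(u)=\sum_j\lambda_j^2\|\cX_j(u)\|_F^2 .
\end{equation}

\paragraph{Generalized JisstPCA} The generalized model has $S_j=V_j^*D_jV_j^{*\prime}$, where $D_j\neq0$ is diagonal with entries of any sign. The generalized algorithm uses $P_jM_jP_j$ in place of $P_j$ in \eqref{eq:update}.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Deterministic Convergence Guarantee}

The first result places no distributional assumption on the noise.

\begin{assump}[Signal-to-noise ratio, SNR]\label{a:snr}
$\rho^2\le1/12$.
\end{assump}

\begin{assump}[Initialization]\label{a:init}
$\langle u^*,u^{(0)}\rangle^2\ge8\rho^2$.
\end{assump}

\noindent LZZA assume $\rho\le1/5$ and the same initialization condition. The integrated signal and noise levels are
\[
\Lambda=\sum_j\lambda_jr_jd_j,\qquad \eta=\max_{P_1,P_2}\Big\|\sum_j\lambda_j\cE_j[P_j]\Big\|,
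\]
where $P_j$ ranges over orthogonal projections of rank $r_j$. By \eqref{eq:dual},
\begin{equation}\label{eq:eta}
\eta\le\sum_j\lambda_jr_j\eps_j\le\rho\Lambda .
\end{equation}

\begin{thm}\label{thm:det}
In model \eqref{eq:model}, under Assumptions~\ref{a:snr} and~\ref{a:init}, the JisstPCA iterates obey, for all $k\ge1$ and $j=1,2$,
\[
\sin\theta(u^*,u^{(k)})\le\frac{2\eta}{\Lambda},\qquad
\|\sin\Theta(V_j^*,V_j^{(k+1)})\|\le\frac{\sqrt6\,\eps_j}{d_j}.
\]
\end{thm}

\noindent Theorem~1 of LZZA has the constant $4$ in both bounds, so it follows in full.

\medskip
\noindent\textbf{Proof sketch}: The part of the signal missed by $P_j$ has norm at most $2\eps_j$, with no gap condition. Under Assumption~\ref{a:init}, the coefficient of $u^*$ in the signal part of $g$ is therefore at least $\Lambda/2$. Now \eqref{eq:line} gives the error $2\eta/\Lambda\le2\rho$, which is small enough for Assumption~\ref{a:init} to hold again.

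\subsection{Special Case: Sub-Gaussian Noise with a Spectral Start}

A centered variable $\xi$ is sub-Gaussian-$\sigma$ if $\bbE e^{t\xi}\le e^{t^2\sigma^2/2}$ for all real $t$.

\begin{assump}[Noise]\label{a:noise}
For each $j$, the entries $(\cE_j)_{abi}$ with $a\le b$ and $1\le i\le N$ are independent, centered and sub-Gaussian-$\sigma$. All slices of $\cE_j$ have the same expected squared Frobenius norm, denoted $\tau_j$.
\end{assump}

\noindent This is the noise model of LZZA. The two tensors need not be independent of each other.

\begin{assump}[SNR for sub-Gaussian noise]\label{a:snr2}
Let $d_\lambda^2=\sum_j\lambda_j^2\|S_j\|_F^2$ and $\nu_\lambda^2=\sum_j\lambda_j^2(p_j\sqrt N+N)$. Assume that
\[
d_\lambda\ge128\,\sigma\nu_\lambda,\qquad \|S_j\|_F\ge128\,\sigma\sqrt{r_j(p_j+N)}\quad(j=1,2).
\]
\end{assump}

\noindent In model \eqref{eq:model} the second condition reads $d_j\ge128\,\sigma\sqrt{p_j+N}$. It is the individual SNR condition of LZZA with an explicit constant.

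\begin{prop}\label{prop:init}
In either model, under Assumptions~\ref{a:noise} and~\ref{a:snr2}, with probability at least $1-8e^{-N}$ we have $\rho\le1/8$, and the spectral initialization satisfies
\[
\sin\theta(u^*,u^{(0)})\le2\rho+18\,\sigma\nu_\lambda/d_\lambda\le1/2 .
\]
\end{prop}

\begin{thm}\label{thm:sg}
In model \eqref{eq:model}, let Assumptions~\ref{a:noise} and~\ref{a:snr2} hold and start JisstPCA from \eqref{eq:init}. With probability at least $1-8e^{-N}$, for all $k\ge1$ and $j=1,2$,
\[
\sin\theta(u^*,u^{(k)})\le\frac{32\,\sigma\sum_l\lambda_lr_l\sqrt{p_l+N}}{\sum_l\lambda_lr_ld_l},\qquad
\|\sin\Theta(V_j^*,V_j^{(k+1)})\|\le\frac{40\,\sigma\sqrt{p_j+N}}{d_j}.
\]
\end{thm}

\noindent These are the error bounds of Theorem~2 of LZZA. That theorem also states an exponentially small failure probability, but its proof gives $CN^{-c}$ at the initialization step.

\begin{rmk}[Weights in the integrated signal]\label{rmk:weights}
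Let $N\ge2$. Up to constants, the integrated SNR condition of LZZA is
\begin{equation}\label{eq:theirs}
d_\lambda^2\ge C\sigma^2\big((p_1+p_2)\sqrt N+N\big)\log N .
\end{equation}
In their proofs, $d_\lambda$ is the quantity defined above. Since $\nu_\lambda^2\le(p_1+p_2)\sqrt N+N$, condition \eqref{eq:theirs} with a universal $C$ then implies ours, and the logarithm is unnecessary.

In their Assumptions~4 and~5, however, the left side of \eqref{eq:theirs} is printed as $\tilde d_\lambda^{\,2}=\sum_j\lambda_j\|S_j\|_F^2$, with unsquared weights. If $\mu$ is the smallest nonzero weight, then $d_\lambda^2\ge\mu\tilde d_\lambda^{\,2}$, so the printed condition implies ours whenever $C\mu\log N\ge128^2$. The printed theorems therefore follow for every $\lambda$, provided this one constant may depend on $\lambda$. Without that proviso they are false, as Appendix~\ref{app:example} shows.
\end{rmk}

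\subsection{Extension: Unequal Eigenvalues}

\begin{thm}\label{thm:gen}
In the generalized model, let Assumptions~\ref{a:noise} and~\ref{a:snr2} hold and start the generalized algorithm from \eqref{eq:init}. With probability at least $1-8e^{-N}$, for all $k\ge1$,
\[
\sin\theta(u^*,u^{(k)})\le\frac{48\,\sigma\sum_j\lambda_j\sqrt{r_j(p_j+N)}\,\|D_j\|_F}{\sum_j\lambda_j\|D_j\|_F^2},
\]
and, for each $j$ such that $D_j$ is invertible,
\[
\|\sin\Theta(V_j^*,V_j^{(k+1)})\|\le\frac{40\,\sigma\sqrt{p_j+N}}{\sigma_{r_j}(D_j)}.
\]
\end{thm}

\noindent Subject to Remark~\ref{rmk:weights}, this contains Theorem~3 of LZZA and improves its failure probability from $CN^{-c}$ to $8e^{-N}$.

\section{Discussion}

One-step convergence has a simple cause. Whatever the current network estimates are, the signal part of the pooled vector points exactly along $u^*$, and errors in those estimates can only shorten it. It is enough that a fixed fraction of its length remains.

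Randomness enters only through the event of Lemma~\ref{lem:noise}, which does not involve $\lambda$. The bounds thus hold simultaneously for all weights satisfying Assumption~\ref{a:snr2}, including weights chosen from the data. Like the original theory, our results are confined to one factor. With several factors, the signal part of the pooled vector no longer lies on a fixed line.

\appendix

\section{An Example with Unsquared Weights}\label{app:example}

This appendix justifies the last sentence of Remark~\ref{rmk:weights}. It is not used in the proofs of the theorems.

\begin{prop}
With $\tilde d_\lambda$ in place of $d_\lambda$ in \eqref{eq:theirs}, Theorems~2 and~3 of LZZA do not hold with constants independent of $\lambda$.
\end{prop}

\begin{proof}
Let $C\ge1$ bound the proposed constants in the hypotheses and error bounds. Put $L=4C$ and let $N\to\infty$. Take
\[
r_1=r_2=\sigma=1,\quad p_1=1,\quad p_2=2N+1,\quad \lambda=N^{-2},\quad d_1=N^2,\quad d_2=L\sqrt N .
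\]
Let $u^*=e_1$, let $V_1^*,V_2^*$ also be first coordinate vectors, and let $\cE_1=0$. Take independent, uniformly random symmetric $N\times N$ sign matrices $R_1,\dots,R_N$. In blocks of sizes $1,N,N$, the first slice of $\cE_2$ is $\operatorname{diag}(0,R_1,0)$, and the $i$th is $\operatorname{diag}(0,0,R_i)$ for $i\ge2$.

Assumption~\ref{a:noise} holds. Since $\tilde d_\lambda^{\,2}\ge N^2$, the printed SNR conditions hold for large $N$. Both theorems would then give, with probability tending to one,
\[
\sin\theta(u^*,u^{(1)})\le C\max_j\sqrt{p_j+N}/d_j\le1/2 .
\]

The form $F$ has no terms $u_1u_i$ with $i\ge2$, and
\[
F(e_1)=1+\lambda_2^2(N^2+L^2N),\qquad F\big((e_2\pm e_3)/\sqrt2\big)=\lambda_2^2\big(N^2\pm\langle R_2,R_3\rangle\big).
\]
By the central limit theorem, $\langle R_2,R_3\rangle/N$ converges in law to $\mathcal N(0,2)$. So the event $|\langle R_2,R_3\rangle|>(L^2+1)N$ has probability bounded away from zero. On this event, for large $N$, $e_1$ is an eigenvector of $F$ that is not a leading one. Hence $u^{(0)}\perp e_1$.

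It follows that $M_1=0$, and that $M_2$ is supported on the last block with $\|M_2\|_F\ge N$. Its leading singular vector $v$, chosen to be an eigenvector in case of a tie, lies in that block and has $|v'M_2v|\ge\sqrt N$. Thus $y=\cX_2[vv']$ is orthogonal to $e_1$, and $\|y\|\ge|\langle y,u^{(0)}\rangle|\ge\sqrt N$. JisstPCA returns $u^{(1)}$ proportional to $e_1+\lambda_2y$, and the generalized algorithm returns $u^{(1)}$ proportional to $y$. In both cases $\sin\theta(u^*,u^{(1)})\to1$ on the event, a contradiction.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}

\subsection{Proof of the Convergence Theorems for JisstPCA}

\begin{lem}\label{lem:proj}
Let $M=A+E$ be a $p\times p$ matrix with $\operatorname{rank}A\le r$, and let $P$ project onto the leading $r$ left singular vectors of $M$. Then $\|(I-P)A\|\le2\|E\|$.
\end{lem}

\begin{proof}
We may assume $r<p$. The span of the leading $r+1$ left singular vectors contains a unit vector $z$ with $z'A=0$. So $\|(I-P)M\|=\sigma_{r+1}(M)\le\|z'M\|=\|z'E\|\le\|E\|$. Now use $A=M-E$ and the triangle inequality.
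\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose that $\gamma=\langle u^*,u^{(k)}\rangle$ is nonzero and $\gamma^2\ge8\rho^2$, as is the case for $k=0$.\footnote{Assumption~\ref{a:init} allows $\gamma=0$ only when there is no noise. Then $g$ is a nonnegative multiple of $u^*$, so either the algorithm is undefined or $u^{(1)}=u^*$, and the argument starts at $k=1$.}
Since $M_j=\gamma d_jV_j^*V_j^{*\prime}+\cE_j(u^{(k)})$, Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:V}
\|(I-P_j)V_j^*\|\le\frac{2\eps_j}{|\gamma|d_j}\le\frac1{\sqrt2}.
\end{equation}
Each column of $V_j^*$ therefore keeps at least half of its squared length under $P_j$. So $g=\alpha u^*+h$ with
\[
\alpha=\sum_j\lambda_jd_j\|P_jV_j^*\|_F^2\ge\frac\Lambda2,\qquad \|h\|=\Big\|\sum_j\lambda_j\cE_j[P_j]\Big\|\le\eta .
\]
By \eqref{eq:line} and \eqref{eq:eta}, $\sin\theta(u^*,u^{(k+1)})\le2\eta/\Lambda\le2\rho$. Consequently
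\[
\langle u^*,u^{(k+1)}\rangle^2\ge1-4\rho^2\ge2/3\ge8\rho^2,
\]
and the argument repeats at every step. For $k\ge1$ we have $\gamma^2\ge2/3$, so \eqref{eq:V} is the required bound on $V_j^{(k+1)}$.
\end{proof}

The only probabilistic input is the following lemma, proved in Section~\ref{app:noise}.

\begin{lem}\label{lem:noise}
Under Assumption~\ref{a:noise}, with probability at least $1-8e^{-N}$, for $j=1,2$,
\[
\eps_j\le16\,\sigma\sqrt{p_j+N},\qquad \max_{\|u\|=1}\big|\,\|\cE_j(u)\|_F^2-\tau_j\big|\le160\,\sigma^2(p_j\sqrt N+N).
\]
\end{lem}

\noindent The next three proofs all take place on this one event.

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Proposition~\ref{prop:init} gives $\rho\le1/8$ and $\langle u^*,u^{(0)}\rangle^2\ge3/4$, so Theorem~\ref{thm:det} applies. Substitute the first inequality of \eqref{eq:eta} and the bound on $\eps_j$, and note that $16\sqrt6<40$.
\end{proof}

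\subsection{Proof of Spectral Initialization (Proposition~\ref{prop:init})}

\begin{proof}
Lemma~\ref{lem:noise} and Assumption~\ref{a:snr2} give $\rho\le16/128=1/8$. Expanding the square,
\[
F(u)=d_\lambda^2\langle u^*,u\rangle^2+2\langle u^*,u\rangle\langle y,u\rangle+\sum_j\lambda_j^2\|\cE_j(u)\|_F^2,\qquad y=\sum_j\lambda_j^2\cE_j[S_j].
\]
By \eqref{eq:dual}, $\|y\|\le\rho d_\lambda^2$. By Lemma~\ref{lem:noise}, the last term of $F$ varies by at most $320\sigma^2\nu_\lambda^2$ over the unit sphere. Put $\gamma=\langle u^*,u^{(0)}\rangle$ and $s=\sin\theta(u^*,u^{(0)})=\|\gamma u^{(0)}-u^*\|$. Then $F(u^{(0)})\ge F(u^*)$ gives
\[
d_\lambda^2s^2\le2\langle y,\gamma u^{(0)}-u^*\rangle+320\sigma^2\nu_\lambda^2\le2\rho d_\lambda^2s+320\sigma^2\nu_\lambda^2 .
\]
Solving this quadratic inequality, $s\le2\rho+18\sigma\nu_\lambda/d_\lambda\le1/4+18/128<1/2$.
\end{proof}

\subsection{Proof for Generalized JisstPCA: Theorem~\ref{thm:gen}}

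\begin{proof}
We have $\rho\le1/8$. Suppose that $\gamma=\langle u^*,u^{(k)}\rangle$ satisfies $\gamma^2\ge3/4$, which holds for $k=0$ by Proposition~\ref{prop:init}. Put $B_j=P_jM_jP_j/\gamma$. Dropping the index $j$,
\[
\gamma(B-S)=P\cE(u^{(k)})P-(I-P)\gamma S-P\gamma S(I-P).
\]
The three terms are orthogonal in the Frobenius inner product and have rank at most $r$. By Lemma~\ref{lem:proj} and the symmetry of $S$, their operator norms are at most $\eps$, $2\eps$ and $2\eps$. Therefore
\[
\|B-S\|_F\le3\sqrt r\,\eps/|\gamma|\le3\rho\|S\|_F/|\gamma|\le\|S\|_F/2 ,
\]
so that $\langle S,B\rangle\ge\|S\|_F^2/2$ and $\|B\|_F\le3\|S\|_F/2$.

The vector $u^{(k+1)}$ spans the same line as $\big(\sum_j\lambda_j\langle S_j,B_j\rangle\big)u^*+\sum_j\lambda_j\cE_j[B_j]$. By \eqref{eq:dual} and \eqref{eq:line},
\[
\sin\theta(u^*,u^{(k+1)})\le\frac{3\sum_j\lambda_j\sqrt{r_j}\,\eps_j\|S_j\|_F}{\sum_j\lambda_j\|S_j\|_F^2}\le3\rho<\frac12 .
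\]
So $\gamma^2\ge3/4$ at every step. Lemma~\ref{lem:proj} also gives $\|(I-P_j)V_j^*D_j\|\le2\eps_j/|\gamma|$, whence $\|(I-P_j)V_j^*\|\le4\eps_j/(\sqrt3\,\sigma_{r_j}(D_j))$ for invertible $D_j$. Both claims follow from $\|S_j\|_F=\|D_j\|_F$ and the bound on $\eps_j$.
\end{proof}

\subsection{Proof of the Noise Bounds (Lemma~\ref{lem:noise})}\label{app:noise}

\begin{proof}
Drop the index $j$ and rescale so that $\sigma=1$. A maximal $1/4$-separated subset of the unit sphere of $\bbR^n$ is a $1/4$-net, and it has at most $9^n\le e^{3n}$ points by comparison of volumes. Let $f$ be the norm of a linear map or the absolute value of a quadratic form. On the sphere, $|f(x)-f(y)|\le2\|x-y\|\max f$, so $\max f$ is at most twice the maximum over the net.

Fix unit vectors $u\in\bbR^N$ and $v\in\bbR^p$. The entries $\xi_{ab}$, $a\le b$, of $\cE(u)$ are independent and sub-Gaussian-$1$. With $w_{aa}=1$ and $w_{ab}=2$ for $a<b$,
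\[
v'\cE(u)v=\sum_{a\le b}w_{ab}v_av_b\xi_{ab},\qquad Q(u):=\|\cE(u)\|_F^2=\sum_{a\le b}w_{ab}\xi_{ab}^2 .
\]

\paragraph{The operator norm.} The squared coefficients in the first sum add up to at most $2$. By Chernoff's bound, $|v'\cE(u)v|>4\sqrt{p+N}$ has probability at most $2e^{-4(p+N)}$. A union bound over nets for $u$ and $v$ gives $\eps\le16\sqrt{p+N}$, except with probability $2e^{-N}$.

\paragraph{The quadratic form.} Independence of the slices gives $\bbE Q(u)=\sum_iu_i^2\tau=\tau$. If $\xi$ is sub-Gaussian-$1$ and $G$ is an independent standard normal variable, then
\[
\bbE e^{\xi^2/4}=\bbE e^{G\xi/\sqrt2}\le\bbE e^{G^2/4}=\sqrt2 .
\]
For $|t|\le1/8$, Taylor's formula and $\xi^4\le128e^{\xi^2/8}$ give $e^{t\xi^2}\le1+t\xi^2+64t^2e^{\xi^2/4}$. Hence $\bbE e^{t(\xi^2-\bbE\xi^2)}\le e^{128t^2}$. As $\sum w_{ab}^2\le2p^2$, it follows that
\[
\bbE e^{\pm t(Q(u)-\tau)}\le e^{256p^2t^2}\le e^N\qquad\text{for }t=\frac{\sqrt N}{16(p+\sqrt N)}.
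\]
By Markov's inequality, $|Q(u)-\tau|$ exceeds $5N/t=80(p\sqrt N+N)$ with probability at most $2e^{-4N}$. A union bound over the net, applied to the quadratic form $Q(u)-\tau\|u\|^2$, gives the second bound of the lemma, except with probability $2e^{-N}$.

Adding the failure probabilities of both bounds for both tensors gives $8e^{-N}$.
\end{proof}

\end{document}
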